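\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{plain}
\newtheorem*{prunedsearch}{Pruned search}

\title{Mahjong Solitaire with peeking on few stacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We consider Mahjong Solitaire with peeking on a fixed number $k$ of isolated
stacks, with $n$ groups of four tiles. We show that solvability can be decided
in time $O(n^{k/2}\log n)$, by a search with a weak form of de Bondt's pruning
scan. Under the Strong Exponential Time Hypothesis (SETH), it cannot be decided
in time $O(n^{\lfloor k/2\rfloor-3-\varepsilon})$ for any $k\ge10$ and
$\varepsilon>0$. With $k$ as a parameter, the problem is XNLP-complete.

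The exponent $k/2$ is special to groups of four. For any fixed even group size
of at least six and any $k\ge14$, SETH rules out time
$O(n^{k-12-\varepsilon})$.
\end{abstract}

\noindent
In Mahjong Solitaire, a player tries to take apart an arrangement of tiles, two
tiles at a time. The tiles come in $n$ \emph{groups}, which have four tiles each
unless we say otherwise. Our boards consist of $k$ isolated stacks, some of
which may be empty. On such boards, the rules reduce to the following.
\begin{itemize}
\item The \emph{playable} tiles are the top tiles of the stacks.
\item A move removes two playable tiles which belong to one group.
\end{itemize}
A \emph{solution} is a sequence of moves which empties the board. Peeking is
allowed throughout, so the whole board is known in advance. We write a stack as
a word, from top to bottom, with one letter for each group. Hence
\emph{appending} a word to a stack puts it at the bottom.

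\section{Motivation}

De Bondt \cite{bondt} found out how low isolated stacks can be before the game
becomes easy: height three is NP-complete and height two is not a problem. His
reduction needs a number of stacks which grows with the input, and so does the
later reduction in \cite{hkrv}. He also gave a pruning criterion, the
\emph{pruning scan}, which is very effective in experiments. We ask how far the
hardness result extends to boards with few stacks, and how much pruning can gain
on such boards.

A position is described by $k$ heights, so there are $O(n^k)$ positions to
search. The same bound is familiar from consistency testing for $k$ concurrent
threads, see \cite{gk,smmp}. We do not know of an earlier improvement on it for
Mahjong Solitaire, nor of a lower bound in terms of $k$. The obstacle to a lower
bound is that a tile has only three possible partners, while a gadget cannot be
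given stacks of its own.

It turns out that pruning halves the exponent, and that under SETH no algorithm
can subtract more than a further $3$ from it if $k$ is even, or $3\frac12$ if
$k$ is odd. We do not close this additive gap.

\section{Complexity results}

The closest earlier results are these.

\begin{theorem}[D. Eppstein, \cite{eppstein}]
With peeking, deciding solvability of Mahjong Solitaire boards is NP-complete.
\end{theorem}

\begin{theorem}[M. de Bondt, {\cite[Theorem 3 and Corollary 4]{bondt}}]
The problem remains NP-complete for isolated stacks $aab$ and $abb$, and for
boards with only one level.
\end{theorem}

\noindent
Of SETH \cite{ip}, we only use the following consequence: there is no $\theta<1$
such that satisfiability of CNF formulas with $\nu$ variables can be decided in
time $2^{\theta\nu}$ times a polynomial in the length of the formula. The class
XNLP consists of the problems with a parameter $k$ which can be solved
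nondeterministically in time $f(k)N^{O(1)}$ and space $f(k)\log N$
simultaneously, where $N$ is the input length and $f$ is computable. Completeness
refers to parameterized logspace reductions, and implies W[$t$]-hardness for all
$t$, see \cite{bgns}.

\begin{theorem} \label{main}
Consider the problem of deciding whether a board of $k$ isolated stacks with $n$
groups of four tiles is solvable.
\begin{enumerate}
\item[(i)] For each fixed $k\ge2$, it can be solved in time $O(n^{k/2}\log n)$.
\item[(ii)] Under SETH, there are no $k\ge10$ and $\varepsilon>0$ for which it
can be solved in time $O(n^{\lfloor k/2\rfloor-3-\varepsilon})$.
\item[(iii)] With parameter $k$, it is XNLP-complete.
\end{enumerate}
\end{theorem}

\noindent
Part (i) is proved in section \ref{algsec}. For the other parts, we reduce from
a variant of the counter machines of Bodlaender, Groenland, Nederlof and
Swennenhuis.

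\begin{definition}
A \emph{counter system} has $c$ counters with values in $\{1,\ldots,D\}$, and a
sequence of \emph{checks} $C_1,\ldots,C_m$. Each check is a nonempty set of
pairs $(i,v)$, where $i$ is a counter and $v$ is a value. A \emph{run} gives each
counter $i$ values $x_{i,1}\le x_{i,2}\le\cdots\le x_{i,m}$, such that for every
$t$ there is an $i$ with $(i,x_{i,t})\in C_t$.
\end{definition}

\begin{theorem}[H. Bodlaender, C. Groenland, J. Nederlof, and C. Swennenhuis,
{\cite[Section 3.3]{bgns}}] \label{nnccm}
Deciding whether a counter system has a run is XNLP-hard with parameter $c$,
when all numbers are given in unary.
\end{theorem}

\noindent
Their problem, \textsc{Accepting NNCCM}, is the special case in which $D\ge2$
and every check has the form
$\{(i,v) : v\ne u\}\cup\{(i',v) : v\ne u'\}$.

We need a quantitative version as well. Its proof combines three known devices:
listing the assignments of blocks of variables \cite{pw}, detecting increments
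with a complementary counter \cite{bgns}, and repeating a test until a monotone
quantity stands still \cite{lms}. By working digit by digit, we get by with one
complementary counter in total.

\begin{lemma} \label{seth}
Under SETH, there are no $c\ge3$ and $\varepsilon>0$ such that the existence of
a run can be decided in time $O((mD)^{c-1-\varepsilon})$ for systems with $c$
counters.
\end{lemma}

\begin{proof}
Suppose otherwise, where we may assume that $\varepsilon<1$. Put $d=c-1$ and fix
an integer $b\ge1$ such that
$$
\theta=\Big(1+\frac{\log_2 d}{b}\Big)\Big(1-\frac{\varepsilon}{d}\Big)<1 .
$$
Take a CNF formula with $\mu$ nonempty clauses. After adding a bounded number of
variables, it has $\nu=dbL$ variables, which we divide into $d$ blocks of size
$bL$.

Let $S=d(2^b-1)$. As counter values, we take the vectors of $L$ \emph{digits}
from $\{0,\ldots,S\}$, in lexicographic order. Thus $D=(S+1)^L\le(d2^b)^L$. The
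vectors whose digits are all less than $2^b$ encode the assignments of a block.
For each clause we make a \emph{clause check}. It consists of the pairs $(i,v)$
with $i\le d$ such that $v$ encodes an assignment of block $i$ which makes a
literal of the clause true.

For $1\le\ell\le L$, let $T_\ell$ be a sequence which has the check
$$
\{(i,v) : \mbox{digit $\ell$ of $v$ differs from $e_i$}\}
$$
for each $(e_1,\ldots,e_c)\in\{0,\ldots,S\}^c$ with $e_1+\cdots+e_c\ne S$. If the
$\ell$-th digits of the counters do not change during $T_\ell$, then $T_\ell$ is
passed if and only if they add up to $S$. Write $T_\ell^*$ for $cS+1$ consecutive
copies of $T_\ell$. Our system is
$$
T_1^*\;T_2^*\cdots T_L^*\quad(\mbox{clause checks})\quad
T_L^*\cdots T_2^*\;T_1^* .
$$
A satisfying assignment gives a constant run: store its blocks in the first $d$
counters, and let counter $c$ complete each digit sum to $S$.

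Conversely, take a run. Let $I_\ell$ be the interval of checks strictly between
the two occurrences of $T_\ell^*$, and let $I_0$ be the whole sequence. We show
by induction that the first $\ell$ digits of each counter are constant on
$I_\ell$. Assume this for $\ell-1$. Then digit $\ell$ of each counter is
nondecreasing on $I_{\ell-1}$, and the sum $\sigma$ of these digits increases at
most $cS$ times there. Hence each occurrence of $T_\ell^*$ contains a copy of
$T_\ell$ on which all $\ell$-th digits are constant. On both copies $\sigma=S$,
so $\sigma=S$ on all of $I_\ell$. Its terms are nondecreasing, so each of them is
constant on $I_\ell$.

It follows that no counter changes during the clause checks. The first $d$
counters therefore give a satisfying assignment, where a block is assigned
arbitrarily if its counter does not encode an assignment.

Finally, $m=\mu+O(L)$ and $D\le D^{d-\varepsilon}\le2^{\theta\nu}$. So building
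and deciding the system takes time $2^{\theta\nu}$ times a polynomial, which
contradicts SETH.
\end{proof}

\noindent
The next construction handles any number of checks on the same four stacks.

\begin{definition} \label{selector}
A \emph{menu} is a nonempty list of words, called \emph{options}. The
\emph{selector} of a sequence of menus consists of four stacks $M_0,M_1,U,V$,
which are built by treating the menus in order. For a menu $O_1,\ldots,O_r$,
take new groups $p,q,g_0,\ldots,g_r$ and form the words
\begin{align*}
B_0&=g_0\,p\,p\,O_1\,g_0, \\
B_j&=g_j\,O_j\,O_{j+1}\,g_j \qquad (0<j<r), \\
B_r&=g_r\,O_r\,q\,q\,g_r .
\end{align*}
For $j=0,\ldots,r$, append $B_j$ to $M_{j\bmod2}$. Append
$g_0\,p\,p\,g_1\cdots g_r$ to $U$ and $g_0\,g_1\cdots g_r\,q\,q$ to $V$.
\end{definition}

\noindent
For example, a menu with three options contributes
$$
\begin{array}{rl}
M_0: & g_0\;p\;p\;O_1\;g_0\;\;g_2\;O_2\;O_3\;g_2 \\
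M_1: & g_1\;O_1\;O_2\;g_1\;\;g_3\;O_3\;q\;q\;g_3 \\
U: & g_0\;p\;p\;g_1\;g_2\;g_3 \\
V: & g_0\;g_1\;g_2\;g_3\;q\;q
\end{array}
$$
The new groups have all of their four tiles in the selector. Each option $O_j$
has a \emph{first copy} in $B_{j-1}$ and a \emph{second copy} in $B_j$. We call
corresponding tiles of the two copies \emph{twins}. An option is \emph{split} by
a solution if its first copy is completely removed before any tile of its second
copy is removed.

\begin{lemma} \label{select}
Suppose that a board contains a selector.
\begin{enumerate}
\item[(a)] Every solution splits an option of every menu. Furthermore, it removes
all option tiles of a menu before any option tile of the next menu.
\item[(b)] Choose one option from each menu. Then the selector can be emptied
menu by menu and option by option, as follows. In an option which is not chosen,
the twins become playable together, one pair after another. In a chosen option,
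the tiles of the first copy become playable one by one, followed by those of the
second copy. As long as the option tiles are removed when their turn comes, all
other tiles are matched within the selector.
\end{enumerate}
\end{lemma}

\begin{proof}
We start with (a). Fix a solution and a menu. The two $g_j$-tiles of $B_j$ lie in
one stack, so one of them is matched with $U$ and the other with $V$. Say that
$B_j$ \emph{starts} at the time $s_j$ at which its upper $g_j$-tile is removed,
and \emph{ends} at the time $e_j$ at which its lower one is removed. Call the
stack among $U$ and $V$ which is used at time $s_j$ the \emph{leader} of $B_j$.

The $p$-tiles of $B_0$ are removed before time $e_0$, and they must be matched
with those of $U$. Hence $U$ loses $g_0$ before time $e_0$, so $U$ leads $B_0$.
In the same way, the $q$-tiles show that $V$ leads $B_r$. Thus there is a $j$
such that $U$ leads $B_{j-1}$ and $V$ leads $B_j$. Then $V$ loses $g_{j-1}$ at
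time $e_{j-1}$ and $g_j$ at time $s_j$. So $e_{j-1}<s_j$, and $O_j$ is split.

Both $U$ and $V$ have $g_0,\ldots,g_r$ in this order, so all times $s_j$ and
$e_j$ lie in $[s_0,e_r]$. Hence all option tiles of the menu are removed in that
interval. Stack $U$ loses $g_0$ at time $s_0$ and $g_r$ at time $e_r$, so the
intervals of successive menus are disjoint and in the right order.

For (b), let $O_j$ be the chosen option of a menu. Let $U$ lead
$B_0,\ldots,B_{j-1}$ and let $V$ lead $B_j,\ldots,B_r$. Start $B_0$ and play the
$p$-tiles. Next, do the following for $i=1,\ldots,r$.
\begin{itemize}
\item If $i\ne j$, start $B_i$, remove both copies of $O_i$, and end $B_{i-1}$.
\item If $i=j$, remove the first copy of $O_j$, end $B_{j-1}$, start $B_j$, and
remove the second copy of $O_j$.
\end{itemize}
Finally, play the $q$-tiles and end $B_r$. In this schedule $B_{i-2}$ ends before
$B_i$ starts, so $M_0$ and $M_1$ are used from top to bottom. Stack $U$ is used
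for the starts of $B_0,\ldots,B_{j-1}$ and then for the ends of $B_j,\ldots,B_r$.
Stack $V$ is used for the ends of $B_0,\ldots,B_{j-1}$ and then for the starts of
$B_j,\ldots,B_r$. So these two stacks are used from top to bottom as well.
\end{proof}

\begin{proof}[Proof of theorem \ref{main}, parts (ii) and (iii)]
We turn a counter system into a board with $2c+4$ stacks, in three steps.
\begin{itemize}

\item \emph{Step 1: the board.} \\
For each check $C_t$, make a menu which has a one-letter option $a_{t,i,v}$ for
each $(i,v)\in C_t$. Set up the selector of these menus. For each counter $i$,
let $W_i$ be the word of all letters $a_{t,i,v}$, sorted by $v$, and for equal
$v$ by $t$. Add two stacks which are both equal to $W_i$. Now every group has
four tiles, and there are $O(cmD)$ groups.

\item \emph{Step 2: from a solution to a run.} \\
By lemma \ref{select}(a), we can choose a split option $a_{t,i,v}$ for each $t$.
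Its twins are not matched with each other, so they are matched with the two
stacks $W_i$. Suppose that $a_{t,i,v}$ and $a_{t',i,v'}$ are chosen, with $t<t'$.
By lemma \ref{select}(a) again, the former leaves the stacks $W_i$ before the
latter. Hence $v\le v'$. We obtain a run by letting $x_{i,t}$ be the last value
chosen for counter $i$ up to and including check $t$, or $1$ if there is none.

\item \emph{Step 3: from a run to a solution.} \\
For each $t$, choose an option $a_{t,i,v}$ with $v=x_{i,t}$, and follow lemma
\ref{select}(b). Match the twins of all other options with each other. The
chosen letters of counter $i$ come up in the order in which they occur in $W_i$.
When one comes up, match the two stacks $W_i$ with each other until that letter
is on top of both, and use these two tiles for the twins. At the end, match the
remainders of the two stacks $W_i$ with each other.

\end{itemize}
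For (ii), take $c=\lfloor k/2\rfloor-2\ge3$ and assume that $\varepsilon<1$. The
board can be written down in nearly linear time, and
$\lfloor k/2\rfloor-3=c-1$. So (ii) follows from lemma \ref{seth}.

The board can also be written down in logarithmic space, by nested loops over
the indices. Hence theorem \ref{nnccm} gives XNLP-hardness. For membership in
XNLP, guess the $2n$ moves one at a time and store only the $k$ heights.
\end{proof}

\noindent
On a board with one level, the tiles lie in rows, and the playable tiles are the
two end tiles of each row. A two-sided version of the construction in
\cite[Corollary 4]{bondt} fits two stacks into one row.

\begin{corollary}
One level Mahjong Solitaire with $k$ rows and $n$ groups of four tiles is
XNLP-complete with parameter $k$. Under SETH, it cannot be decided in time
$O(n^{k-3-\varepsilon})$ for any $k\ge5$ and $\varepsilon>0$.
\end{corollary}

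\begin{proof}
Pair up the stacks of a board with $2k$ stacks. Replace each pair $X,Y$ by a row
which consists of $X$, the four tiles of a new group, and $Y$ reversed. The new
group can be played exactly when both $X$ and $Y$ are gone, so solvability is
preserved. For membership in XNLP, store the two ends of each row.
\end{proof}

\noindent
We spent two stacks on each counter. Theorem \ref{main}(i) and lemma \ref{seth}
show that under SETH, no reduction of nearly linear size and time can do with one
stack per counter and a bounded number of others. With two more tiles in each
group, it becomes possible.

\begin{theorem} \label{six}
Fix an even $\gamma\ge6$ and a $k\ge14$. Under SETH, solvability of boards of $k$
isolated stacks with $n$ groups of $\gamma$ tiles cannot be decided in time
$O(n^{k-12-\varepsilon})$ for any $\varepsilon>0$.
\end{theorem}

\begin{proof}
We turn a system with $c=k-11\ge3$ counters into a board with $k$ stacks and
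$O(mD)$ groups, in nearly linear time. The theorem then follows from lemma
\ref{seth}.
\begin{itemize}

\item \emph{Step 1: the menus.} \\
For each check $C_t$ and each counter $i$, we make a menu with number
$\pi=(t-1)c+i$. Its \emph{real} options are indexed by pairs $(v,f)$, where $v$
is a value and $f\in\{0,1\}$, and are sorted by $v$. The flag $f=1$ means that
$C_t$ still has to be passed. The \emph{outgoing} flag of the option is $f'=0$ if
$f=0$ or $(i,v)\in C_t$, and $f'=1$ otherwise. If $i=1$, we omit the options with
$f=0$. If $i=c$, we omit those with $f'=1$.

The system has a run if and only if one can choose a real option
$(v_\pi,f_\pi)$ from each menu such that
\begin{equation} \label{wires}
f'_\pi\le f_{\pi+1} \qquad\mbox{and}\qquad v_\pi\le v_{\pi+c}
\end{equation}
whenever these menus exist. Indeed, given a run, take $v_\pi=x_{i,t}$, and take
$f_\pi=1$ if $i=1$ and $f_\pi=f'_{\pi-1}$ otherwise. Conversely, given such a
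choice, put $x_{i,t}=v_\pi$. These values are nondecreasing in $t$. For each $t$
there is a first $i$ with $f'_\pi=0$. For that $i$ we have $f_\pi=1$, and hence
$(i,x_{i,t})\in C_t$.

\item \emph{Step 2: the wires.} \\
Each inequality in (\ref{wires}) is a \emph{wire} from an earlier menu to a later
one. For each wire and each real option of its two menus, we add a new letter to
that option. We label the letter with the number which the option contributes to
the inequality. The \emph{word} $W$ of the wire lists its letters by increasing
label. Among equal labels, the letters of the earlier menu come first, and
letters of one menu keep their order. So a letter of the earlier menu precedes a
letter of the later menu exactly when their options satisfy the inequality.

The words go on \emph{storage} stacks, in order of the number $\pi$ of the
earlier menu. For flag wires there are two pairs of stacks, and we append $W$ to
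both stacks of pair $\pi\bmod2$. For value wires there are $c+1$ stacks, and we
append $W$, with each letter doubled, to stack $\pi\bmod(c+1)$.

Each letter $a$ of a value wire so far occurs in one of the two menus of the
wire. In the other menu we insert a \emph{dummy} option $a\,z\,z$, where $z$ is a
new group. We place the dummy options such that both menus contain the letters
of $W$ in the order of $W$. This is possible because the real options are sorted
by $v$.

Now set up the selector of all menus. We have $c+9$ stacks. The letters of value
wires have six tiles, and all other groups have four.

\item \emph{Step 3: from a solution to a run.} \\
Choose a split option from each menu. It is real, because the $z$-tiles of a
dummy option must be matched across the two copies. A tile of a split option is
not matched with its twin. By lemma \ref{select}(a), it is not matched with a
tile of another menu either. So both twins are matched with storage tiles. For
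each wire, the chosen letter of the earlier menu therefore leaves the storage
before the chosen letter of the later menu. This gives (\ref{wires}).

\item \emph{Step 4: from a run to a solution.} \\
Choose real options which satisfy (\ref{wires}), and follow lemma
\ref{select}(b). Twin $z$-tiles are matched with each other. Flag wires are played
like the words $W_i$ in the proof of theorem \ref{main}. The remainder of a flag
word is cleared directly after its later menu, which is before the next word on
the same stacks is needed.

Consider a value wire from $\pi$ to $\pi+c$, with chosen letters $a$ and $a'$
respectively. Write its word as $W=XY$, where $X$ ends with $a$. Then $a'$ is in
$Y$. In menu $\pi$, match the letters of $X$ with the storage stack, and match
the twins of the letters of $Y$ with each other. In menu $\pi+c$, match the twins
of the letters of $X$ with each other, and match the letters of $Y$ with the
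storage stack. This uses the storage tiles from top to bottom, and provides
partners for both chosen letters. The next word on the same stack is not needed
before menu $\pi+c+1$. So the board is emptied.

\item \emph{Step 5: filling up the groups.} \\
Let $P$ be a word in which each group of size $s$ occurs $(\gamma-s)/2$ times.
For $j=1,\ldots,c+9$, append $\gamma/2$ tiles of a new group $y_j$ to stack $j$.
Add the two stacks
$$
y_1\,y_2\cdots y_{c+9}\,P \qquad\mbox{and}\qquad
y_1^{\gamma/2-1}\,y_2^{\gamma/2-1}\cdots y_{c+9}^{\gamma/2-1}\,P .
$$
All groups have $\gamma$ tiles now. In a solution, each move of group $y_j$ uses
stack $j$, which holds half of that group. So neither copy of $P$ is reached
before the old board is cleared. Conversely, once the old board is cleared, one
can remove $y_1,\ldots,y_{c+9}$ in turn and then match the two copies of $P$.
Hence solvability is unchanged. \qedhere

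\end{itemize}
\end{proof}

\section{An algorithm for few stacks} \label{algsec}

We return to groups of four and prove theorem \ref{main}(i). A \emph{position}
is a vector $h=(h_1,\ldots,h_k)$, where $h_i$ is the number of tiles removed from
stack $i$.

\subsection{A pruning criterion}

The pruning scan of \cite{bondt} fails in particular when the last two tiles of
a group lie in one stack. This is the only feature of the scan that we need.

\begin{definition}
A position is \emph{admissible} if for every group, both its removed tiles and
its remaining tiles can be divided into pairs, such that the two tiles of each
pair belong to different stacks.
\end{definition}

\noindent
Every position in a solution is admissible. If some stack holds three tiles of
one group, then no position is admissible. Otherwise, a reachable position is
admissible unless some group has exactly two tiles left and these lie in one
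stack.

\begin{prunedsearch}
Search depth first from the initial position. Discard every position which is not
admissible or has been visited before. Accept if the board becomes empty.
\end{prunedsearch}

\noindent
A move affects the admissibility condition of only one group. If we keep the
visited positions in a balanced search tree, then for fixed $k$ the search takes
time $O(\log n)$ per admissible position. So theorem \ref{main}(i) follows from
theorem \ref{count} below.

\subsection{Counting positions}

\begin{theorem} \label{count}
If $n\ge k\ge2$, then a board of $k$ stacks with $n$ groups of four tiles has at
most $(50n/k)^{k/2}$ admissible positions.
\end{theorem}

\noindent
We delete one group and average over all groups. This way of obtaining a
recurrence is taken from the proof of the zone theorem in \cite{ess}.

\begin{proof}
Let $N(n)$ be the maximum number of admissible positions of a board with $k$
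stacks and $n$ groups. Let $n>k$, take a board which attains $N(n)$, and let $A$
be its set of admissible positions. As $A$ is not empty, no stack holds three
tiles of one group.
\begin{itemize}

\item \emph{Step 1: distinct positions of $A$ differ in at least two stacks.} \\
Suppose that $h,h'\in A$ differ only in stack $i$, with $h_i<h'_i$. Take a group
with a tile which is removed in $h'$ but not in $h$. It has an even number of
such tiles, all in stack $i$, so it has exactly two. By parity, its other two
tiles are either both removed in $h$ and $h'$, or both present in $h$ and $h'$.
In the first case, its remaining pair in $h$ lies in one stack. In the second
case, its removed pair in $h'$ does. Both cases contradict admissibility.

\item \emph{Step 2: classes and contacts.} \\
For a group $g$, put two positions of $A$ in the same \emph{$g$-class} if they
remove the same tiles outside $g$. Deleting $g$ from the board turns distinct
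$g$-classes into distinct admissible positions of a board with $n-1$ groups.
Hence there are at most $N(n-1)$ such classes, and
\begin{equation} \label{classes}
N(n)-N(n-1)\le\sum_{g\text{-classes }K}(|K|-1).
\end{equation}
For $h\in K$, call $(h,i,+)$ a \emph{contact} of $K$ if $h'_i>h_i$ for some
$h'\in K$. Call $(h,i,-)$ a contact of $K$ if $h'_i<h_i$ for some $h'\in K$. In
the first case, the top tile of stack $i$ in position $h$ belongs to $g$. In the
second case, the last removed tile of stack $i$ does. So a contact determines
both $g$ and $K$. Summed over all groups and all of their classes, there are thus
at most $2kN(n)$ contacts.

\item \emph{Step 3: a class $K$ has at least $4(|K|-1)$ contacts.} \\
We may assume that $|K|\ge2$. Let $s$ be the number of coordinates which are not
constant on $K$. Then $s\ge2$ by step 1. Each $h\in K$ gives at least one contact
in each of these coordinates, so there are at least $s|K|$ contacts. This
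settles the case $s\ge4$.

If $s=3$, then each of the three stacks holds a tile of $g$. So two of them hold
exactly one, and their coordinates take only two values each on $K$. By step 1,
these two coordinates determine the position. Hence $|K|\le4$, which gives
$3|K|\ge4(|K|-1)$.

If $s=2$, then by step 1 each of the two coordinates takes $|K|$ distinct values
on $K$. So each gives $|K|-1$ contacts of either sign.

\end{itemize}
Summing (\ref{classes}) over all $n$ groups, we find
$4n\,(N(n)-N(n-1))\le2kN(n)$. With $\kappa=k/2\ge1$, Bernoulli's inequality
gives
$$
\frac{N(n)}{N(n-1)}\le1+\frac{\kappa}{n-\kappa}
\le\Big(\frac{n-\kappa}{n-\kappa-1}\Big)^{\kappa}.
$$
A board with $k$ groups has stacks of average height four, so $N(k)\le5^k$ by the
inequality of arithmetic and geometric means. Multiplying the above ratios, we
conclude that
$$
N(n)\le5^k\Big(\frac{n-\kappa}{\kappa}\Big)^{\kappa}
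\le\Big(\frac{50n}{k}\Big)^{k/2}.
$$
This is the required bound.
\end{proof}

\subsection{Extremal boards}

For even $k$, theorem \ref{count} is sharp apart from the constant $50$. Let
$n=\ell k/2$, and take $k/2$ pairs of equal stacks
$a_1a_1a_2a_2\cdots a_\ell a_\ell$, with different groups for each pair. The pairs
can be played independently. So $(2\ell+1)^{k/2}>(4n/k)^{k/2}$ positions occur in
solutions.

The pruning cannot be left out of the count. Let $k\ge3$ and $n=\ell(k-2)$, and
take words $w_3,\ldots,w_k$ of length $\ell$ which together contain each group
once. Let the first two stacks both be $w_3\cdots w_k$. For $i\ge3$, let stack
$i$ be $w_i$ with each letter doubled. While emptying the first two stacks, one
can match any initial part of $w_i$ with stack $i$, and the rest of $w_i$ between
the first two stacks. So at least $(\ell+1)^{k-2}$ positions are reachable.

\begin{thebibliography}{99}

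\bibitem{bgns}
H. L. Bodlaender, C. Groenland, J. Nederlof, and C. M. F. Swennenhuis,
Parameterized problems complete for nondeterministic FPT time and logarithmic
space, arXiv:2105.14882 (2021).

\bibitem{bondt}
M. de Bondt, Solving Mahjong Solitaire boards with peeking, arXiv:1203.6559
(2012).

\bibitem{ess}
H. Edelsbrunner, R. Seidel, and M. Sharir, On the zone theorem for hyperplane
arrangements, SIAM Journal on Computing 22:2 (1993) 418--429.

\bibitem{eppstein}
D. Eppstein, Computational Complexity of Games and Puzzles, \\
\verb+http://www.ics.uci.edu/~eppstein/cgt/hard.html+

\bibitem{gk}
P. B. Gibbons and E. Korach, Testing shared memories, SIAM Journal on Computing
26:4 (1997) 1208--1244.

\bibitem{hkrv}
H. J. Hoogeboom, W. A. Kosters, J. N. van Rijn, and J. K. Vis, Acyclic
constraint logic and games, arXiv:1604.05487 (2016).

\bibitem{ip}
R. Impagliazzo and R. Paturi, On the complexity of $k$-SAT, Journal of Computer
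and System Sciences 62:2 (2001) 367--375.

\bibitem{lms}
D. Lokshtanov, D. Marx, and S. Saurabh, Known algorithms on graphs of bounded
treewidth are probably optimal, Proceedings of SODA 2011, 777--789.

\bibitem{pw}
M. P\u{a}tra\c{s}cu and R. Williams, On the possibility of faster SAT
algorithms, Proceedings of SODA 2010, 1065--1075.

\bibitem{smmp}
Z. Shi, L. M{\o}ldrup, U. Mathur, and A. Pavlogiannis, Testing message-passing
concurrency, arXiv:2505.05162 (2025).

\end{thebibliography}

\end{document}
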